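# A Riemannian truncated Newton's method for generalized Lyapunov equations: quadratic convergence without nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider low-rank approximation of the solution of $AXM+MXA=BB^T$, where $A$ and $M$ are symmetric positive definite and $B$ has $r$ columns. Huang and Huang apply a Riemannian truncated Newton's method to the fixed-rank formulation and prove superlinear convergence, provided that the iterates tend to a point with positive definite Hessian. We remove this hypothesis. The key fact is that at an approximately stationary point at most $r(r+1)/2$ eigenvalues of the Hessian can be small, whatever the size $n$ and the rank $p$. This number is sharp. We supplement the Newton step by a rank safeguard and a search in $r(r+1)/2$ variables. For all data and every starting point, the resulting method converges Q-quadratically to a local minimizer, even when the Polyak–Łojasiewicz inequality fails. Apart from a term logarithmic in the initial error, it needs $O(\log\log(1/\varepsilon))$ iterations to reach an $\varepsilon$-second-order stationary point. The constant in this bound depends only on $r$ and the condition number of the pencil $(A,M)$.

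**Keywords:** Generalized Lyapunov equations, Riemannian optimization, Truncated Newton's method, Singular Hessian, Iteration complexity

## 1 Introduction

The subject of this paper is the matrix equation
$$AXM+MXA=C,\qquad C=BB^T, \tag{1.1}$$
with $A,M\in\mathbb R^{n\times n}$ symmetric positive definite and $B\in\mathbb R^{n\times r}$. Its solution $X^*$ is positive semidefinite, and for small $r$ its eigenvalues decay quickly [Pen00]. Vandereycken and Vandewalle [VV10] approximate $X^*$ by minimizing the energy norm of the error over positive semidefinite matrices of rank $p$.

For this problem, Huang and Huang [HH23] developed a line-search Riemannian truncated Newton's method. Their Theorems 4.2 and 4.3 state that the gradients tend to zero, and that convergence is superlinear, of order up to two, *if* the iterates converge to a point of the manifold with positive definite Hessian. The hypotheses do not follow from (1.1). Level sets need not be compact in the manifold, and the Hessian can be singular even at the global minimizer (Section 7). The theorems also give no bound on the number of iterations.

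### 1.1 Contributions

We keep the cost function, the retraction and the preconditioner of [HH23], and add two safeguards to the iteration. Theorem 5.1 proves the following for every $A,M,B$, every $p\le\operatorname{rank}X^*$ and every starting point.

1. The iterates converge Q-quadratically to a local minimizer of rank $p$. No nondegeneracy, isolation or error bound is assumed.
2. The number of iterates that are not $\varepsilon$-second-order stationary is $O(\log\log(1/\varepsilon))$, plus a term logarithmic in the initial error. The constants do not depend on $n$, $p$, the entries of $B$, or the smallest eigenvalue of the Hessian.
3. For every $A,M$ and almost every $B$, the method eventually takes only unit truncated Newton steps, each with at most $rp+1$ inner iterations.

These results rest on the sharp bound on small Hessian eigenvalues in Theorem 4.1. Some change to the algorithm is necessary: with bounded step sizes, the method of [HH23] can need $\Omega(\varepsilon^{-1/3})$ iterations on a $2\times2$ equation (Proposition 7.2).

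Unlike the theorems of [HH23], ours use the Lyapunov structure and are not asserted for general cost functions. Near a singular minimizer the work per iteration grows. For fixed $r$, the total number of preconditioner applications is still polylogarithmic in $1/\varepsilon$ (Section 6).

### 1.2 Related Work

**Low-rank methods for Lyapunov equations.** The fixed-rank formulation, Gauss–Newton preconditioning and rank increase originate in [VV10]; see [BKR24] for further preconditioners. The problem is related to $H^2$ rational approximation [BB14]. In that setting, generic properties are studied in [Bar86], and nondegeneracy is known for Markov functions with sufficiently small support [BW93]. Loss of rank in the limit is treated in [LKB23, OGA22, RB24b], and our projection step follows the hybrid idea of [OGA22]. Global and fast local guarantees are combined in [RB24b], where the local rates require a Polyak–Łojasiewicz (PŁ) type condition.

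**Newton's methods at singular minimizers.** Truncated Newton's methods are due to Dembo and Steihaug [DS83]. Superlinear rates without a positive definite Hessian are known under PŁ or error bound hypotheses for cubic regularization [YZS19], trust regions with truncated CG [RB24a], a MINRES line-search method [ZLOM26], and proximal Newton-like methods [LW26]. Without such hypotheses, the general iteration bound on manifolds is $O(\varepsilon^{-3/2})$ [ABBC21].

Our low-dimensional search is a Lyapunov–Schmidt reduction, a classical tool for singular equations [Gri85]. It is computed by power series, as in [Coc94]. See also [KKZ26] for corank-one polynomial systems. What is new here is that the Lyapunov problem always admits such a reduction, with an explicit subspace and uniform constants.

### 1.3 Outline

Sections 2 and 3 fix the notation and the problem. Section 4 studies the Hessian. Section 5 states the method and proves the main theorem. Section 6 treats cost and increasing rank, Section 7 gives examples, and Section 8 concludes.

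## 2 Preliminaries and Notation

The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order, $X^\dagger$ is the pseudoinverse, and $\operatorname{sym}E=(E+E^T)/2$. Logarithms are to base two, and $\log_+=\max\{0,\log\}$.

**Normalization.** We replace $(A,X,B)$ by $(M^{-1/2}AM^{-1/2},M^{1/2}XM^{1/2},M^{-1/2}B)$, which amounts to using the $M$-inner product on $\mathbb R^n$. This preserves the cost $\operatorname{tr}(XAXM)-\operatorname{tr}(XC)$, its stationary points and their nullities. After scaling, we may assume
$$M=I,\qquad \kappa^{-1}I\preceq A\preceq I,$$
where $\kappa$ is the ratio of the extreme eigenvalues of the pencil. The operator $\mathcal LX=AX+XA$ then has spectrum in $[2/\kappa,2]$.

*Unless stated otherwise, the positive constants $c,c_1,c_2$ and those hidden in $O(\cdot)$ depend only on $\kappa$ and $r$.* The value of $c$ may change between occurrences.

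**The manifold.** Let $\mathcal S=\{X\succeq0:\operatorname{rank}X\le p\}$. For $X\in\mathcal S$, let $P$ be the orthogonal projector onto its range, $Q=I-P$, and $\sigma=\lambda_p(X)$. The matrices of rank $p$ in $\mathcal S$ form a manifold with tangent spaces $T_X=\{F=F^T:QFQ=0\}$. With the Frobenius metric, it is isometric to the quotient $\mathbb R_*^{n\times p}/\mathcal O_p$ of [HH23, Section 5].

For $X=YY^T$, the horizontal lift of $F$ is $\xi=(I-P/2)FY(Y^TY)^{-1}$. The retraction $(Y+\xi)(Y+\xi)^T$ therefore equals
$$\mathrm R_X(F)=X+F+\mathcal N(F),\qquad \mathcal N(F)=(I-P/2)FX^\dagger F(I-P/2).$$
It always lies in $\mathcal S$, and it has rank $p$ if $\|F\|<\sigma$. Moreover, $\|\mathcal N(F)\|\le\|F\|^2/\sigma$.

**Lemma 2.1.** *Let $X$ have rank $p$, and let $X'\in\mathcal S$ satisfy $\|X'-X\|\le\sigma/8$. Then $X'=\mathrm R_X(F)$ for some $F\in T_X$ with $\|F\|\le2\|X'-X\|$.*

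*Proof.* Let $\Pi$ be the orthogonal projector onto $T_X$. The map $F\mapsto\Pi(X'-X-\mathcal N(F))$ sends the ball of radius $2\|X'-X\|$ into itself and is $\frac12$-Lipschitz there. At its fixed point, $\mathrm R_X(F)$ and $X'$ have the same first block column in a basis adapted to $P$. Their common leading block is invertible and both have rank at most $p$, so they are equal. ∎

**Semialgebraic functions.** We use two facts from [BCR98, Corollary 2.6.7 and Theorem 9.6.2].

- If $u\ge0$ is continuous and semialgebraic on a compact semialgebraic set, with nonempty zero set $\mathcal Z$, then $\operatorname{dist}(\cdot,\mathcal Z)^m\le\beta u$ for some integer $m\ge1$ and some $\beta>0$. This is the Łojasiewicz inequality.
- A smooth semialgebraic function on a smooth semialgebraic manifold has finitely many critical values.

## 3 Problem Statement

Let $1\le p\le\operatorname{rank}X^*$. The problem is
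$$\min_{X\in\mathcal S}\ h(X)=\tfrac12\langle X,\mathcal LX\rangle-\langle X,C\rangle. \tag{3.1}$$
With $e(X)^2=\langle X-X^*,\mathcal L(X-X^*)\rangle$, we have $h=h(X^*)+e^2/2$. Let $e_j$ be the least value of $e$ on positive semidefinite matrices of rank at most $j$. Then $e_{p-1}>0$.

Put $R=\mathcal LX-C$ and $W=QB$. Since $QX=0$, we have $QRQ=-WW^T$. At a point of rank $p$, the Riemannian gradient $g$ and Hessian $H$ of [HH23, Proposition 5.1] thus become
$$g=R+WW^T,\qquad \langle F,HF\rangle=\langle F,\mathcal LF\rangle-2\operatorname{tr}(W^TFX^\dagger FW). \tag{3.2}$$
Let $\mathcal P$ be the compression of $\mathcal L$ to $T_X$. Its inverse is the preconditioner of [HH23]. By (3.2),
$$H=\mathcal P-\mathcal K,\qquad \mathcal K\succeq0,\qquad \operatorname{rank}\mathcal K\le rp,\qquad \|\mathcal K\|_2\le2\|R\|/\sigma. \tag{3.3}$$
Define
$$\delta=\|g\|/\sigma,\qquad \mu=\lambda_{\min}(\mathcal P^{-1}H).$$

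**Definition 3.1.** A point $X\in\mathcal S$ is *regular* if $\|R\|<16\sqrt r\,\sigma$. It is *$\varepsilon$-stationary* if it is regular, $\delta\le\varepsilon$ and $\mu\ge-\varepsilon$.

At a regular point, $e(X)=O(\sigma)$ and $\|W\|^2=O(\sigma)$, while $\delta$ and $\|H\|_2$ are $O(1)$. All our constructions respect the scaling $(X,B)\mapsto(tX,\sqrt tB)$, so we may take $\sigma=1$ when studying one point.

The pullback $\hat h(F)=h(\mathrm R_X(F))-h(X)$ equals $\langle g,F\rangle+\frac12\langle F,HF\rangle+q_1(F)$, where
$$q_\tau(F)=\tau\langle g,\mathcal N(F)\rangle+\langle F,\mathcal L\mathcal N(F)\rangle+\tfrac12\langle\mathcal N(F),\mathcal L\mathcal N(F)\rangle.$$
Hence, at a regular point with $\sigma=1$ and for $\|F\|\le\frac12$,
$$\begin{aligned}
\hat h(F)&=\langle g,F\rangle+\tfrac12\langle F,HF\rangle+O\big((\delta+\|F\|)\|F\|^2\big),\\
\nabla\hat h(F)&=g+HF+O\big((\delta+\|F\|)\|F\|\big),\\
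\nabla^2\hat h(F)&=H+O(\delta+\|F\|),
\end{aligned} \tag{3.4}$$
where the last estimate is in operator norm. Also $\|\mathrm R_X(F)-X\|\le2\|F\|$.

## 4 The Riemannian Hessian

Put $d=r(r+1)/2$. The subspace
$$V=\{F\in T_X:\ \operatorname{sym}(W^TFX^\dagger B)=0\}$$
has codimension at most $d$. Theorem 4.1 shows that the Hessian cannot degenerate on it. In contrast with [HH23, Theorem 6.2], no small residual is required.

**Theorem 4.1.** *At every stationary point of rank $p$, $\dim\ker H\le d$. Moreover, there are $c,\delta_1>0$, depending only on $\kappa$ and $r$, such that:*

1. *if $X$ is regular and $\delta\le\delta_1$, then $\|HF\|\ge c\|F\|$ for all $F\in V$;*
2. *if $X$ is $\delta_1$-stationary, then $\langle F,HF\rangle\ge c\|F\|^2$ for all $F\in V$.*

*Proof.* Let $X$ be regular with $\sigma=1$. In an orthonormal basis adapted to $P$, write
$$X=\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix},\quad A=\begin{bmatrix}\Theta&A_{21}^T\\A_{21}&A_{22}\end{bmatrix},\quad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad F=\begin{bmatrix}S&K^T\\K&0\end{bmatrix}=:(S,K).$$
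Polarizing (3.2) gives, for $F'=(S',K')$,
$$\begin{aligned}\tfrac12\langle HF,F'\rangle={}&\langle S,\Theta S'\rangle+\langle S,A_{21}^TK'\rangle+\langle K,A_{21}S'\rangle\\&+\langle A_{22}K+K\Theta,K'\rangle-\operatorname{tr}(B_2^TK\Sigma^{-1}K'^TB_2).\end{aligned} \tag{4.1}$$
The gradient is $g=(\Theta\Sigma+\Sigma\Theta-B_1B_1^T,\ A_{21}\Sigma-B_2B_1^T)$. With $Z=\Sigma^{-1}B_1$, it follows that
$$A_{21}=B_2Z^T+O(\delta),\qquad \Theta\Sigma^{-1}+\Sigma^{-1}\Theta=ZZ^T+O(\delta). \tag{4.2}$$

Given $F=(S,K)$, put $E=B_2^TKZ=W^TFX^\dagger B$ and $G=A_{21}^TK$. Let $T$ solve $\Theta T+T\Theta=-G$, so that $\|T\|=O(\|K\|)$. Define
$$F_K=(T+T^T,K),\qquad F'=(0,K\Theta),\qquad Y=\begin{bmatrix}T\\K\end{bmatrix}.$$
We evaluate (4.1) on the pair $F_K,F'$ in three parts.

First, the upper block of $AY+Y\Theta$ vanishes by the choice of $T$. Therefore
$$\langle T,G\Theta\rangle+\langle A_{22}K+K\Theta,K\Theta\rangle=\langle AY+Y\Theta,Y\Theta\rangle\ge2\kappa^{-2}\|K\|^2.$$
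Second, by (4.2),
$$\langle T^T,G\Theta\rangle=-\operatorname{tr}(T\Theta T\Theta)-\operatorname{tr}(T^2\Theta^2)=-\tfrac12\operatorname{tr}(G^2)=-\tfrac12\operatorname{tr}(E^2)+O(\delta\|K\|^2).$$
Third, symmetrizing $\Sigma^{-1}\Theta$ and using (4.2) again,
$$\operatorname{tr}(B_2^TK\Sigma^{-1}\Theta K^TB_2)=\tfrac12\|E\|^2+O(\delta\|K\|^2).$$
Together these give
$$\tfrac12\langle HF_K,F'\rangle\ge\big(2\kappa^{-2}-O(\delta)\big)\|K\|^2-\|\operatorname{sym}E\|^2. \tag{4.3}$$

For $F\in V$ and small $\delta$, (4.3) yields $\|F_K\|=O(\|K\|)=O(\|HF_K\|)$. The remainder $F_0=F-F_K$ has the form $(S_0,0)$. By (4.1) and the equation for $T$, $\langle HF_K,F_0\rangle=0$. Hence $\langle HF,F_0\rangle=2\langle S_0,\Theta S_0\rangle$, and so $\|F_0\|=O(\|HF\|)$. Since $HF_K=HF-HF_0$, statement 1 follows.

At a stationary point that is not regular, the error terms vanish and the same argument applies with constants depending on $X$. Thus $V\cap\ker H=\{0\}$ at every stationary point, which bounds the nullity.

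If $\mu\ge-\delta_1$, then $\tilde H=H+2\delta_1I\succeq0$, and $\|\tilde HF\|^2\le\|\tilde H\|_2\langle F,\tilde HF\rangle$. Statement 2 follows from statement 1 after decreasing $\delta_1$ and $c$. ∎

For most right-hand sides the nullity is zero. The next theorem perturbs only the factor $B$, so $C$ keeps its low rank.

**Theorem 4.2.** *Fix $A,M,p,r$. For all $B\in\mathbb R^{n\times r}$ outside a Lebesgue null set, $H$ is nonsingular at every stationary point of rank $p$.*

*Proof.* At a zero of $(X,B)\mapsto g$, a vector $F=(S,K)$ is orthogonal to the image of the derivative exactly when $HF=0$ and $FB=0$. We show that this forces $F=0$.

From $FB=0$ we get $B_2^TK=-B_1^TS$. By stationarity,
$$G=A_{21}^TK=-\Sigma^{-1}B_1B_1^TS=-\Sigma^{-1}\Theta\Sigma S-\Theta S.$$
The leading block of $HF=0$ is $\Theta S+S\Theta+G+G^T=0$. Substituting $G$ and multiplying by $\Sigma$ on both sides gives $\Theta(\Sigma S\Sigma)+(\Sigma S\Sigma)\Theta=0$. Hence $S=0$ and $B_2^TK=0$. Then $0=\langle F,HF\rangle=\langle F,\mathcal LF\rangle$, so $F=0$.

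The pairs $(X,B)$ with $g=0$ therefore form a smooth manifold. A matrix $B$ is a regular value of the projection $(X,B)\mapsto B$ exactly when all its stationary points have nonsingular Hessian. Sard's theorem completes the proof. ∎

## 5 A Safeguarded Riemannian Truncated Newton's Method

### 5.1 Algorithm Statement

Suppose that $H$ is positive definite on $V$, and let $\Pi_V$ be the orthogonal projector onto $V$. For $s\in V^\perp\subset T_X$, solve
$$F-\tau s\in V,\qquad \Pi_V\big(\tau g+HF+\nabla q_\tau(F)\big)=0 \tag{5.1}$$
by a power series $F=\sum_{j\ge1}\tau^jF_j(s)$. The first term is a constrained Newton step: $F_1-s\in V$ and $\Pi_V(g+HF_1)=0$. For $j\ge2$, the term $F_j\in V$ solves
$$\Pi_VHF_j=-\Pi_V\,[\tau^j]\,\nabla q_\tau\Big(\sum_{i<j}\tau^iF_i\Big), \tag{5.2}$$
where $[\tau^j]$ extracts a coefficient. Each $F_j(s)$ is a polynomial in $s$ of degree at most $j$. We write $F^{[N]}(s)=\sum_{j\le N}F_j(s)$.

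---

**Algorithm 1** (Safeguarded Riemannian truncated Newton's method)

Given $X_0\in\mathcal S$, do the following for $k=0,1,\dots$, with all quantities evaluated at $X=X_k$.

1. *Projection step.* If $X$ is not regular, let $X_{k+1}$ be a point of $\mathcal S$ nearest to $X-R/2$, and go to the next $k$.
2. Set $\phi_k=\min\{\delta,\frac12\}$ if $\delta>0$, and $\phi_k=2^{-2^k}$ if $\delta=0$. Compute $F$ by Algorithm 2.
3. *Newton step.* If $\mu>\delta^{1/3}$, set $X_{k+1}=\mathrm R_X(\alpha F)$ with the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that $\hat h(\alpha F)\le\alpha\langle g,F\rangle/4$.
4. *Search step.* Otherwise, set $N_k=\lceil\log^2(1/\phi_k)\rceil$ and $\gamma_k=2^{-N_k}$. Let $X_{k+1}$ minimize $\psi_k(X')=h(X')+\gamma_k\|X'-X\|^2$ over the images under $\mathrm R_X$ of the following vectors:
   - $tF$ with $0\le t\le1$;
   - if $\mu<0$, $tF_-$ with $|t|\le\sigma$, where $F_-$ is a unit eigenvector of $\mathcal P^{-1}H$ for $\mu$;
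   - if $H$ is positive definite on $V$, $F^{[N_k]}(s)$ with $s\in V^\perp$ and $\|s\|\le\sigma$.

**Algorithm 2** (Truncated preconditioned conjugate gradients)

Apply CG with preconditioner $\mathcal P^{-1}$ to $HF=-g$, starting from $F^{(0)}=0$. At iterate $i$:

1. If $\|HF^{(i)}+g\|\le\phi_k\|g\|$, return $F^{(i)}$.
2. If the next direction has nonpositive curvature, or if $\langle F^{(i+1)},(H-\phi_k\mathcal P)F^{(i+1)}\rangle<0$, return $F^{(i)}$ when $i\ge1$ and $-\mathcal P^{-1}g$ when $i=0$.

---

No value of $\kappa$ is needed. For $r=1$, Step 4 consists of searches along curves. We assume exact arithmetic, including exact solution of the small eigenvalue and polynomial problems.

Testing curvature on the CG iterates is borrowed from [ROW20]. By (3.3), the Krylov space has dimension at most $rp+1$, so Algorithm 2 takes at most $rp+1$ iterations. Its output satisfies
$$-\langle g,F\rangle\ge\tfrac12\|g\|^2,\qquad -\langle g,F\rangle\ge(2\phi_k/\kappa)\|F\|^2. \tag{5.3}$$
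Indeed, $-\langle g,F^{(i)}\rangle=\langle F^{(i)},HF^{(i)}\rangle$ increases with $i$. For $i=1$ it is at least $\langle g,\mathcal P^{-1}g\rangle$, because $H\preceq\mathcal P$. The second inequality comes from the curvature test. Both are immediate for $F=-\mathcal P^{-1}g$.

### 5.2 Convergence Analysis

Subscripts $k$ denote quantities at $X_k$. We first show that the projection step makes definite progress.

**Lemma 5.1.** *If $X_k$ is not regular, then $e(X_{k+1})^2\le(1-c)e(X_k)^2$.*

*Proof.* Write $X=X_k$, $e=e(X)$ and $D=X^*-X$. The function $m(X')=\langle R,X'-X\rangle+\|X'-X\|^2$ bounds $h(X')-h(X)$ from above, and $X_{k+1}$ minimizes it on $\mathcal S$. It suffices to find $X'\in\mathcal S$ with $m(X')\le-ce^2$.

Let $\omega=\max\{0,-\lambda_{\min}(R)\}$ and $\omega_0=\|D\|/(\kappa\sqrt r)$. Since $QRQ=-WW^T$, we have $\|WW^T\|\le\sqrt r\,\omega$.

*Case $\omega\le\omega_0$.* For $t=1/(8\kappa)$, the matrix $X+tD$ is positive semidefinite, and it is positive definite on the range of $X$. Let $\Delta$ be the Schur complement of that block, extended by zero. Then $X'=X+tD-\Delta\in\mathcal S$ and $0\preceq\Delta\preceq tQDQ$, so $\|\Delta\|\le t\|D\|$. Using $\|D\|^2\le\kappa e^2/2$,
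$$m(X')\le-te^2+\langle WW^T,\Delta\rangle+4t^2\|D\|^2\le-te^2/2+2\kappa t^2e^2=-e^2/(32\kappa).$$

*Case $\omega>\omega_0$ and $\omega\ge8\sigma$.* Take unit vectors $u,v$ with $Xu=\sigma u$ and $Rv=-\omega v$. Then $X'=X-\sigma uu^T+\frac\omega2vv^T\in\mathcal S$, and
$$m(X')\le\sigma\omega+\sigma^2-\omega^2/4\le-7\omega^2/64\le-ce^2.$$

*Case $\omega_0<\omega<8\sigma$.* Here $X$ has rank $p$ and $\|R\|\le2\|D\|=O(\sigma)$. Since $X$ is not regular, $\|WW^T\|\le\|R\|/2$, so $\|g\|\ge\|R\|/2\ge ce$. For $X'=\mathrm R_X(-tg)$ with a small constant $t$,
$$m(X')\le-t\|g\|^2+(\|R\|/\sigma+4)t^2\|g\|^2\le-ce^2.\qquad∎$$

Steps 3 and 4 do not increase $h$ either, so the iterates are bounded. Put
$$L=1+\log_+\big(e(X_0)/e_{p-1}\big).$$
The next lemma controls the global phase.

**Lemma 5.2.** *Every regular point has $\sigma\ge ce_{p-1}$. For each $\eta\in(0,\frac12)$, at most $c_\eta L$ iterates fail to be $\eta$-stationary, where $c_\eta$ depends only on $\eta,\kappa,r$.*

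*Proof.* Deleting the $p$th eigenvalue of $X$ shows that
$$e_{p-1}\le e(X)+\sqrt2\,\sigma. \tag{5.4}$$
This gives the first claim.

Let $X_k$ be regular, with $\sigma=1$. If $\delta>0$, then (5.3) gives $\|F\|=O(\delta/\phi_k)=O(1)$. By (3.4) and (5.3), every $\alpha\le c\phi_k$ satisfies
$$\hat h(\alpha F)+\|\mathrm R_X(\alpha F)-X\|^2\le\alpha\langle g,F\rangle+O(\alpha^2\|F\|^2)\le\alpha\langle g,F\rangle/4.$$
Both Step 3 and Step 4 therefore decrease $h$ by at least $c\phi_k\delta^2$.

Now suppose that $\mu<-\eta$ and $\delta\le\eta'$, where $\eta'$ is a small constant multiple of $\eta$. Except for a number of initial indices bounded in terms of $\eta'$, we have $\gamma_k\le\phi_k\le\eta'$. Choose the sign of $F_-$ so that $\langle g,F_-\rangle\le0$. By (3.4),
$$\psi_k(\mathrm R_X(tF_-))-h(X)\le-|\mu|t^2/\kappa+O\big((\delta+\gamma_k+t)t^2\big). \tag{5.5}$$
Taking $t$ to be a small multiple of $\eta$ gives a decrease of at least $c\eta^3$.

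Recall that $e=O(\sigma)$ at regular points. With Lemma 5.1, every remaining iterate that is not $\eta$-stationary thus reduces $e^2$ by a factor below one that depends only on $\eta,\kappa,r$.

Finally, suppose $e(X)\le te_{p-1}$ with $t\le\frac12$. Then (5.4) and $\|R\|\le\sqrt2e(X)$ give $\|R\|\le4t\sigma$, and (3.3) gives $\mu\ge1-4\kappa t$. For $t=\eta/(4\kappa)$, such a point is $\eta$-stationary. The count follows. ∎

Below, $\delta_0\le\min\{\delta_1,\frac14\}$ is a sufficiently small constant depending only on $\kappa$ and $r$. We call a $\delta_0$-stationary iterate *good*. A single Newton step at a good iterate determines the rest of the run.

**Lemma 5.3.** *Suppose that Step 3 is taken at a good iterate $X_k$. Then for all $j\ge k$, $X_j$ is good, Step 3 is taken with $\alpha=1$, and $\delta(X_{j+1})\le\delta(X_j)^{5/4}$. The iterates converge Q-quadratically to a stationary point of rank $p$ with positive definite Hessian.*

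*Proof.* If $\delta=0$, the sequence is constant and $H\succ0$. Otherwise take $\sigma=1$ and let $\nu=\lambda_{\min}(H)\in[2\mu/\kappa,2\mu]$. Put $\theta=\delta/\nu^2=O(\delta^{1/3})$.

Since $\mu>\phi_k=\delta$, Algorithm 2 stops on its residual test. Thus
$$\|g+HF\|\le\delta^2,\qquad -\langle g,F\rangle=\langle F,HF\rangle\ge\nu\|F\|^2,\qquad \delta+\|F\|=O(\theta\nu).$$
By (3.4), $\hat h(F)=(\frac12+O(\theta))\langle g,F\rangle$, so $\alpha=1$. Also $\|\nabla\hat h(F)\|=O(\theta\delta)$ and $\nabla^2\hat h(F)\succeq(1-O(\theta))\nu I$.

Mark quantities at $X_{k+1}$ by $+$. The map $J=\mathrm{DR}_X(F)$ satisfies $\|Jw-w\|\le2\|F\|\|w\|$, so it is a bijection onto the new tangent space. Differentiating $h$ along $t\mapsto\mathrm R_X(F+tw)$ gives
$$\langle\nabla\hat h(F),w\rangle=\langle g_+,Jw\rangle,\qquad \langle w,\nabla^2\hat h(F)w\rangle=\langle Jw,H_+Jw\rangle+2\langle g_+,\mathcal N(w)\rangle.$$
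Consequently,
$$\sigma_+=1+O(\theta),\qquad \delta_+=O(\theta\delta),\qquad \nu_+\ge(1-O(\theta))\nu. \tag{5.6}$$
For small $\delta_0$, these imply $\delta_+\le\delta^{5/4}$, $\theta_+\le\theta/2$ and $\mu_+\ge\mu/(2\kappa)>\delta_+^{1/3}$.

To check regularity, test $H_+\succ0$ on $uv^T+vu^T$, where $u$ is a unit eigenvector for $\sigma_+$ and $v$ is a unit vector in $\ker X_{k+1}$. This gives $\|W_+\|_2^2\le2\sigma_+$. Hence $\|R_+\|\le(2\sqrt r+\delta_+)\sigma_+$, and $X_{k+1}$ is good.

The argument can therefore be repeated. The values of $\theta$ are summable, so the steps are summable and $\sigma,\nu$ stay bounded away from zero. The limit is stationary with positive definite Hessian. Near it, $\|g\|$ is comparable to the distance to the limit, and (5.6) gives Q-quadratic convergence. ∎

Although Step 4 involves at most $d$ variables, it competes with every point in a ball of the full feasible set.

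**Lemma 5.4.** *There is $\rho\in(0,\frac18]$, depending only on $\kappa$ and $r$, with the following property whenever $\delta_0\le\rho$. If Step 4 is taken at a good iterate $X_k$, then*
$$h(X_{k+1})+\gamma_k\|X_{k+1}-X_k\|^2\le h(X')+O\big(\gamma_k(\|X'-X_k\|+\|g_k\|)^2\big) \tag{5.7}$$
*for all $X'\in\mathcal S$ with $\|X'-X_k\|\le\rho\sigma_k$.*

*Proof.* Take $X=X_k$ and $\sigma=1$. By Lemma 2.1, $X'=\mathrm R_X(F')$ with $\|F'\|\le2\|X'-X\|$. Let $s$ be the component of $F'$ in $V^\perp$, and put $t=\|s\|+\delta\le3\rho$.

The map $\nabla q_\tau$ is the sum of $\tau$ times a linear map of norm $O(\delta)$, and of quadratic and cubic maps whose multilinear norms are $O(1)$. Theorem 4.1 and (5.2) give $\|F_1\|\le c_1t$ and
$$\|F_j\|\le c_1\Big(t\|F_{j-1}\|+\sum_{i+l=j}\|F_i\|\|F_l\|+\sum_{i+l+m=j}\|F_i\|\|F_l\|\|F_m\|\Big).$$
By induction, $\|F_j\|\le a_jt^j$, where $a(x)=\sum_{j\ge1}a_jx^j$ solves $a=c_1(x+xa+a^2+a^3)$. The implicit function theorem makes $a$ analytic near zero, so $a_j\le c_2^j$.

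Choose $\rho$ with $3c_2\rho\le\frac14$. Then $F^\infty=\sum_jF_j(s)$ converges, has norm $O(t)$, and solves (5.1) at $\tau=1$. That is, $F^\infty\in s+V$ and $\Pi_V\nabla\hat h(F^\infty)=0$.

For small $\rho$, Theorem 4.1 and (3.4) show that $\hat h$ is convex on the segment from $F^\infty$ to $F'$, which lies in $s+V$. Hence $\hat h(F^\infty)\le\hat h(F')$.

The difference $F^{[N_k]}(s)-F^\infty$ lies in $V$ and has norm $O(4^{-N_k}t)$. Therefore
$$\hat h(F^{[N_k]}(s))\le\hat h(F')+O(16^{-N_k}t^2).$$
The proximal term of this candidate is $O(\gamma_kt^2)$. Since $X_{k+1}$ minimizes $\psi_k$ over the candidates, (5.7) follows. ∎

The iterates might still travel along a long, nearly flat valley. The next lemma limits the room available for this, uniformly in $n$ and $p$.

**Lemma 5.5.** *If $\delta_0$ is small enough, every $\delta_0$-stationary point has $\sigma\le2\lambda_p(X^*)$. The set of these points can be divided into $O(1)$ cells such that $\|X-X'\|\le\rho\,\sigma(X)/2$ whenever $X$ and $X'$ lie in the same cell.*

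*Proof.* By (3.2),
$$X^*-X=\Gamma-\mathcal L^{-1}g,\qquad \Gamma=\mathcal L^{-1}(WW^T)=\int_0^\infty \exp(-\tau A)WW^T\exp(-\tau A)\,d\tau\succeq0. \tag{5.8}$$
Weyl's inequality gives $\sigma/2\le\lambda_p(X^*)=O(\sigma)$. Scale so that $\lambda_p(X^*)=1$. Then $c\le\sigma\le2$, and both $\|W\|$ and $\|X^*-X\|$ are $O(1)$.

Fix $t\in(0,\frac12)$ and require $\delta_0\le t$. Let $P_-,P_0,P_+$ be the spectral projectors of $X^*$ for $[0,t)$, $[t,1/t]$ and $(1/t,\infty)$. We show that $W$ is close to the range of $P_0$, and that this range has bounded dimension.

Since $XW=0$, we have $X^*W=(X^*-X)W$. Hence $\|P_+W\|=O(t)$.

For a unit vector $y$ in the range of $P_-$, (5.8) and $X\succeq0$ give $y^T\Gamma y=O(t)$. The function $\tau\mapsto\|W^T\exp(-\tau A)y\|$ is $O(1)$-Lipschitz, so the integral of its square is at least $c\|W^Ty\|^3$. As $W$ has $r$ columns, $\|P_-W\|=O(t^{1/3})$.

For the dimension we use the standard Cayley transform argument (cf. [Pen00]). With $T=(I-A)(I+A)^{-1}$,
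$$X^*=TX^*T+2(I+A)^{-1}C(I+A)^{-1}.$$
Therefore $\lambda_{j+r}(X^*)\le\big(\frac{\kappa-1}{\kappa+1}\big)^2\lambda_j(X^*)$, and $\operatorname{rank}P_0=O(\log(1/t))$.

The matrices $P_0W$ thus lie in a ball of radius $O(1)$ in a fixed space of dimension $O(\log(1/t))$. Divide this ball into sets of diameter at most $t$, whose number depends only on $t,\kappa,r$. If $P_0W$ and $P_0W'$ lie in the same set, then $\|W-W'\|=O(t^{1/3})$, and (5.8) gives $\|X-X'\|=O(t^{1/3})$. Choose $t$ small in terms of $\rho$. ∎

We can now prove the main theorem.

**Theorem 5.1.** *Let $A,M$ be symmetric positive definite, $B\in\mathbb R^{n\times r}$ and $1\le p\le\operatorname{rank}X^*$. Let $\{X_k\}$ be generated by Algorithm 1 from any $X_0\in\mathcal S$. Then:*

1. *The sequence converges to a local minimizer $\bar X$ of (3.1) of rank $p$. There is $\beta>0$, which may depend on the data and on $\bar X$, such that for all large $k$*
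$$\|X_{k+1}-\bar X\|\le\beta\|X_k-\bar X\|^2.$$
2. *For every $\varepsilon\in(0,\frac14]$, the number of indices $k$ for which $X_k$ is not $\varepsilon$-stationary is*
$$O\Big(\log_+\frac{e(X_0)}{e_{p-1}}+\log\log\frac1\varepsilon\Big),$$
*with a constant depending only on $\kappa$ and $r$.*
3. *If the Hessian at $\bar X$ is nonsingular, all but finitely many iterations are unit Newton steps with at most $rp+1$ CG iterations. For fixed $A,M,p,r$ and $B$ outside a null set, this happens for every $X_0$.*

*Proof.* Let $k_*$ be the first good index at which Step 3 is taken, with $k_*=\infty$ if there is none.

*Statement 1.* If $k_*<\infty$, apply Lemma 5.3. Suppose that $k_*=\infty$. By Lemma 5.2, all late iterates are good and take Step 4. Moreover, $\phi_k\to0$, $\gamma_k\to0$, and $\sigma_k\ge ce_{p-1}$ for large $k$.

Let $\bar X$ be an accumulation point. It has rank $p$, and $h(X_k)\downarrow h(\bar X)$. Passing to the limit in (5.7) along a subsequence gives $h(\bar X)\le h(X')$ for all $X'\in\mathcal S$ near $\bar X$. So $\bar X$ is a local minimizer.

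Choose a closed ball $\mathcal U\subset\mathcal S$ about $\bar X$ on which the rank is $p$ and $h\ge h(\bar X)$. Put
$$\mathcal Z=\{X\in\mathcal U:h(X)=h(\bar X)\},\qquad D_k=\operatorname{dist}(X_k,\mathcal Z).$$
The constants $\beta_i$ below may depend on the data and on $\bar X$.

Let $k$ be large and $X_k$ close to $\bar X$. A point $X'\in\mathcal Z$ nearest to $X_k$ is interior to $\mathcal U$, hence stationary. Thus $\|g_k\|\le\beta_1D_k$, and (5.7) gives
$$\big(h(X_{k+1})-h(\bar X)\big)+\gamma_k\|X_{k+1}-X_k\|^2\le\beta_2^2\gamma_kD_k^2.$$
Both terms on the left are nonnegative. Hence $\|X_{k+1}-X_k\|\le\beta_2D_k$, so $X_{k+1}\in\mathcal U$. The Łojasiewicz inequality now gives $D_{k+1}^m\le\beta_3\gamma_kD_k^2$ for a fixed $m$.

If $g_k\ne0$, then $\phi_k\le\beta_4D_k$, and $\gamma_k\le\phi_k^{\log(1/\phi_k)}\le\phi_k^{2m}$ for large $k$. If $g_k=0$ and $k$ is large, finiteness of the set of critical values gives $h(X_k)=h(\bar X)$, so $D_k=0$. In both cases,
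$$D_{k+1}\le\beta_5D_k^2,\qquad \|X_{k+1}-X_k\|\le\beta_2D_k. \tag{5.9}$$

Start from a late iterate $X_k$ sufficiently close to $\bar X$. By induction, (5.9) then holds at all later indices $j$, because $D_{j+1}\le D_j/2$ and the total movement is at most $2\beta_2D_k$. The sequence therefore converges, necessarily to $\bar X$, and $D_j\le\|X_j-\bar X\|\le2\beta_2D_j$. With (5.9), this is Q-quadratic convergence.

*Statement 2.* We may assume $\varepsilon\le\delta_0$. By Lemma 5.2, only $O(L)$ iterates are not good. By Lemma 5.3, only $O(\log\log(1/\varepsilon))$ iterates with $k\ge k_*$ are not $\varepsilon$-stationary.

It remains to treat good indices with $\log\log(1/\varepsilon)\le k<k_*$. At these, Step 4 is taken, and either $\phi_k=\delta(X_k)$ or $\phi_k\le\varepsilon$. In particular, $\phi_k\le\delta_0$.

Let $k<l$ be two such indices whose iterates lie in the same cell of Lemma 5.5. Then $\sigma_k/2\le\sigma_l\le2\sigma_k$. By monotonicity and (5.7),
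$$h(X_l)\le h(X')+O(\gamma_k\sigma_l^2)\quad\text{for all }X'\in\mathcal S\text{ with }\|X'-X_l\|\le\rho\sigma_k/2.$$
Take $X'=\mathrm R_{X_l}(-tg_l)$ with a small constant $t$. Then (3.4) gives $\delta(X_l)^2=O(\gamma_k)$.

If $-\mu_l$ exceeds a sufficiently large multiple of $\delta(X_l)$, take instead a step of length $c|\mu_l|\sigma_l$ along $F_-$. The estimate (5.5), without the proximal term, gives $|\mu_l|^3=O(\gamma_k)$. For small $\delta_0$ we conclude that
$$\max\{\delta(X_l),-\mu_l\}\le O(\gamma_k^{1/3})\le\phi_k^2,\qquad\text{and hence}\qquad \phi_l\le\max\{\varepsilon,\phi_k^2\}.$$
After $\log\log(1/\varepsilon)+O(1)$ visits to a cell, every further visit is therefore $\varepsilon$-stationary. There are $O(1)$ cells, which proves the bound.

*Statement 3.* A nonsingular Hessian at a local minimizer is positive definite. Then $\mu_k>\delta(X_k)^{1/3}$ for large $k$, so $k_*<\infty$ and Lemma 5.3 applies. The last assertion follows from Theorem 4.2. ∎

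## 6 Cost and Increasing Rank Algorithm

### 6.1 Cost of an Iteration

For $X=YY^T$, the range of $X-R/2$ lies in that of $[Y,AY,B]$. The projection step is thus an eigenvalue problem of order at most $2p+r$. By (3.3), $\mu$ and $F_-$ come from an eigenvalue problem of order at most $rp$, after $rp$ applications of $\mathcal P^{-1}$.

A solution of $\Pi_V(HF-F')=0$ lies in $\mathcal P^{-1}F'+\mathcal P^{-1}(\operatorname{range}\mathcal K+V^\perp)$. After at most $rp+d$ preliminary applications of $\mathcal P^{-1}$, each coefficient of $F^{[N]}$ therefore costs one more. There are at most $(N+1)^{d+1}$ coefficients to compute. What remains is to minimize a polynomial of degree at most $4N$ in at most $d$ variables over a ball. For $r=1$, this is univariate root finding.

Until a regular iterate with $\delta\le\varepsilon$ is found, $N_k\le\lceil\log^2(1/\varepsilon)\rceil$. By Theorem 5.1, finding one takes
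$$O\Big(\big(L+\log\log(1/\varepsilon)\big)\big(p+\log^{2d+2}(1/\varepsilon)\big)\Big)$$
applications of the preconditioner.

### 6.2 Increasing Rank Algorithm

Following the scheme of [VV10, HH23], run Algorithm 1 for $p=1,\dots,p_{\max}\le\operatorname{rank}X^*$. Start from the zero matrix, stop each stage at its first $\varepsilon$-stationary iterate, and start the next stage there. Step 1 accepts rank-deficient matrices, so no separate rank update is needed.

**Theorem 6.1.** *For $\varepsilon\le\delta_0$, the total number of iterations is*
$$O\big(p_{\max}\log\log(1/\varepsilon)+\log(e_0/e_{p_{\max}-1})\big).$$

*Proof.* In the first stage $L=1$. By Lemma 5.5, the output of stage $p$ satisfies $e=O(\sigma)=O(\lambda_p(X^*))=O(e_{p-1})$. In stage $p+1$ we therefore have $L\le O(1)+\log(e_{p-1}/e_p)$. Sum the bounds of Theorem 5.1. ∎

## 7 Examples

Omitting the normalization $A\preceq I$, consider
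$$A=\begin{bmatrix}I_r&2I_r\\2I_r&5I_r\end{bmatrix},\quad M=I,\quad B=\sqrt2\begin{bmatrix}I_r\\I_r\end{bmatrix},\quad p=r,\quad \bar X=\begin{bmatrix}I_r&0\\0&0\end{bmatrix}. \tag{7.1}$$
This family attains the bound of Theorem 4.1 for every $r$.

**Proposition 7.1.** *The point $\bar X$ is stationary, and its Hessian has nullity $r(r+1)/2$.*

*Proof.* Both blocks of $g$ equal $2I_r-2I_r$. Formula (4.1) gives
$$\tfrac12\langle F,HF\rangle=\|S\|^2+4\langle S,K\rangle+4\|K\|^2=\|S+2K\|^2.$$
The kernel consists of the pairs $(S,-S/2)$ with $S$ symmetric. ∎

The case $r=1$ separates Theorem 5.1 from the results that assume a positive definite Hessian or the PŁ inequality.

**Proposition 7.2.** *Let $r=1$ in (7.1). Then $\bar X$ is the unique global minimizer, and the PŁ inequality $h-h(\bar X)\le\beta\|g\|^2$ fails near $\bar X$ for every $\beta$.*

*Consider any method on the manifold that does not increase $h$ and satisfies $\|X_{k+1}-X_k\|\le\beta'\|g_k\|$ near $\bar X$ for a fixed $\beta'$. For each small $\varepsilon$, there is a starting point with $L=1$ from which it needs $\Omega(\varepsilon^{-1/3})$ iterations to reach $\delta\le\varepsilon$.*

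*Proof.* Direct expansion gives
$$h(yy^T)=\big((y_1+y_2)^2-1\big)^2+4y_2^4-1.$$
So $\bar X$ is the unique minimizer. Near it, $a=(y_1+y_2)^2-1$ and $t=y_2$ are smooth coordinates in which $h+1=a^2+4t^4$. The norm $\|g\|$ is comparable to $|a|+|t|^3$, and the PŁ inequality fails along $a=0$.

Start at $(a,t)=(0,t_0)$ with $t_0>0$ small. Then $h(X_0)<h(0)$, so $L=1$. Monotonicity keeps $|a|\le2t_0^2$ and $|t|\le t_0$, so every step has length $O(\beta't_0^2)$. For $\Omega(1/t_0)$ iterations we therefore have $t\ge t_0/2$ and $\delta\ge ct_0^3$. Take $t_0$ to be a suitable multiple of $\varepsilon^{1/3}$. ∎

By [HH23, Lemma 4.1], this lower bound applies to the method of that paper whenever its step sizes are bounded, as they are with backtracking from a fixed initial value.

## 8 Conclusions

The Hessian of the fixed-rank Lyapunov problem can degenerate in at most $r(r+1)/2$ directions. Searching in that many variables gives a truncated Newton's method that converges quadratically to a local minimizer for all data and all starting points. Its iteration bound is doubly logarithmic in the tolerance and uniform in $n$ and $p$.

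The limit is not claimed to be a global minimizer. The dependence of the constants on $\kappa$ and $r$, particularly in Lemma 5.5, has not been optimized and may be severe. The behavior of the search step in floating-point arithmetic remains to be studied.
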